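\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Spare Groups for Two-User Partitioning over Boolean Multi-Access Channels: Random Coding beyond the Fibonacci Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many groups are needed to separate two active users out of $N=2^{RT}$ after $T$ slots of a noiseless Boolean multi-access channel, when the codebook is i.i.d.\ Bernoulli with a fixed parameter $p$. Wu, Wei, Wang, Vaidyanathan and Yuan showed that two groups separate all pairs consistent with the feedback if $R$ is below a rate $C(p)$ derived from extended Fibonacci numbers. We prove that, with high probability, the number of groups required for this jumps from $2$ to order $\log N$ exactly at $C(p)$, and becomes a power of $N$ exactly at a second rate $D(p)$. Between the two rates we determine it within a factor $8/3$, and the factor tends to $1$ as $p\to0$. At sufficiently high rates, we also show that optimal decoding with $L$ groups has an error floor between $\beta^{4(L-1)/3}/L$ and $\beta^{L-1}$, where $\beta=p/(2-p)$. Both converses rest on a dimension-free quantitative form of the Lov\'asz--Kneser theorem, proved by following a Borsuk--Ulam min-max value along a deformation of product measures.
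\end{abstract}

\begin{IEEEkeywords}
partition reservation, random coding, Fibonacci numbers, Kneser graphs, Borsuk--Ulam theorem.
\end{IEEEkeywords}

\section{Introduction}

A reservation protocol spends time twice: first on the slots in which users coordinate, and then on the turns in which they transmit. In the partition reservation system of Wu, Wei, Wang, Vaidyanathan and Yuan \cite{wu}, the second cost is held at its minimum. There are $K$ active users among $N$, and after $T$ slots of a Boolean channel all users are divided into exactly $K$ groups, each meant to contain one active user. If the reservation is too short, an obvious remedy is to allow spare groups. We ask how many are needed.

We work in the random coding setting of \cite{wu}, with $K=2$ and a Bernoulli$(p)$ codebook. The pairs of users that could have produced the feedback form a graph $H'$. A partition is certain to be collision-free exactly when it is a proper coloring of $H'$. Put $q=1-p$ and
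\begin{align}
\varphi=\frac{p+\sqrt{4p-3p^2}}{2},\qquad C(p)=-(1-q^2)\log\varphi-q^2\log q. \label{eq:C}
\end{align}
By counting odd cycles with extended Fibonacci numbers, it is shown in \cite{wu} that $H'$ is bipartite with high probability when the rate $R=(\log N)/T$ is below $C(p)$. Odd cycles obstruct only two-colorings. One might therefore expect three groups to support a higher rate, four groups a higher one still, and so on.

This does not happen: at any fixed rate above $C(p)$, no $o(\log N)$ groups suffice. Define
\begin{align}
\Lambda=\varphi/p,\qquad D(p)=C(p)+(1-q^2)\log\Lambda. \label{eq:D}
\end{align}
For $C(p)<R<D(p)$ we prove that, with high probability,
\begin{align*}
\Big(\frac38-o(1)\Big)\frac{\log N-C(p)T}{\log\Lambda}\le\chi(H')\le(1+o(1))\frac{\log N-C(p)T}{\log\Lambda}.
\end{align*}
Thus each spare group makes up for a bounded number of missing bits. The constant $3/8$ can be replaced by one that tends to $1$ as $p\to0$. We do not determine the exact constant for fixed $p$. Above $D(p)$, the number of groups is a power of $N$ whose exponent we find exactly.

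The paper makes two contributions. The first is this description of $\chi(H')$, together with bounds on the high-rate error floor of optimal decoding with $L$ groups. The second is the inequality behind both converses. Place each element of a finite set, independently, in a set $A$, in a set $B$, or in neither, with probabilities $\frac{1-\beta}{2},\frac{1-\beta}{2},\beta$. However the subsets are colored with $L$ colors, $A$ and $B$ receive the same color with probability at least $\beta^{4(L-1)/3}/L$. This bound does not depend on the size of the ground set. Once there are $L-1$ elements, a simple coloring attains $\beta^{L-1}$.

Section \ref{sec:related} reviews related work, and Section \ref{sec:model} gives the model. Section \ref{sec:kneser} identifies $H'$ with a disjointness graph. The coloring inequality is stated in Section \ref{sec:mono} and applied to random coding in Section \ref{sec:main}. Section \ref{sec:comp} compares the results with earlier bounds, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

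\section{Related Work}\label{sec:related}

Partitioning as a stage of conflict resolution goes back to Pippenger \cite{pippenger} and Hajek \cite{hajek}. Its transmission over a Boolean channel was introduced in \cite{wu} and extended to noisy channels in \cite{wunoisy}. Kang and Yu \cite{kangyu} allow more groups than active users, in a source coding problem where the scheduler knows who is active. Zhang, Combes and Yang \cite{zcy} study error exponents for symmetry breaking over general channels, with at most as many roles as users. To our knowledge, the chromatic number of $H'$ above $C(p)$ has not been considered.

The Kneser graph $KG_{n,k}$ joins disjoint $k$-subsets of an $n$-set. Lov\'asz \cite{lovasz} proved that its chromatic number is $n-2k+2$, and Schrijver \cite{schrijver} found small subgraphs with the same chromatic number. The closest work to our converse is that of Kupavskii \cite{kup} and Kiselev and Kupavskii \cite{kk} on Kneser graphs with randomly retained edges. The former uses a blow-up argument, attributed there to Alon. The latter also bounds the number of monochromatic edges by averaging over Schrijver subgraphs. In $H'$ it is the vertices that are random. Vertex-sampled Borsuk graphs, a geometric analogue, are studied in \cite{borsuk}.

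Our proofs borrow several ideas. Lemma \ref{lem:waist} is in the spirit of Gromov's waist inequality \cite{gromov} and of the face-counting form of Borsuk's theorem due to B\'ar\'any and Lov\'asz \cite{bl}. Its proof uses the principle that a min-max over $d$-dimensional families is governed by critical points of index at most $d$; see Lazer and Solimini \cite{ls}. Differentiating a min-max value along a flow is familiar from Colding and Minicozzi \cite{cm}. To pass to the random graph, we use the containers of Kleitman and Winston \cite{kw}, in a weighted version of the colorability argument of Blais and Seth \cite{bs}. We prove the versions of these tools that we need.

\section{System model}\label{sec:model}

\subsection{Formulation}

We write $\log$ for the binary logarithm, $\ln$ for the natural one, $[n]=\{1,\ldots,n\}$, and $x_+=\max(x,0)$. The parameters $p\in(0,1)$ and $R>0$ are fixed, $N=\lceil2^{RT}\rceil$, and $T\to\infty$. An event holds \emph{with high probability} if its probability tends to $1$.

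The $N\times T$ codebook $\bX$ has i.i.d.\ Bernoulli$(p)$ entries, and row $\bx_i$ is the codeword of user $i$. A uniformly random pair of users is active. All users observe the Boolean sum $\by$ of the two active codewords. When averaging over $\bX$, we may take the active pair to be $\{1,2\}$.

An \emph{$L$-group decoder} uses $\bX$ and $\by$ to give each user a label in $[L]$; empty groups are allowed. The \emph{candidate graph} $H'$ has vertex set $[N]$, and distinct users $i,j$ are adjacent if $\bx_i\vee\bx_j=\by$.

\emph{An Example}

Let the codewords be $1100$, $0110$, $1010$ and $1001$, and let users $1$ and $2$ be active. Then $\by=1110$. User $4$ is excluded by the last slot, while any two of users $1,2,3$ explain the feedback. Hence $H'$ is a triangle together with an isolated vertex, and three groups are needed to rule out a collision.

\subsection{Performance Criteria}

A partition is \emph{certified} if it separates every pair consistent with the feedback. The least number of groups in a certified partition is the chromatic number $\chi(H')$. The simplified decoder of \cite{wu} outputs a certified partition into two groups, and declares an error if there is none.

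We also consider the average error probability. For a given $\bX$, take the $L$-group decoder that minimizes the probability that the active users share a group. We denote by $P_e^*(L)$ the average of this minimum over $\bX$.

\section{Reformulation as a disjointness graph}\label{sec:kneser}

Call a slot \emph{busy} if its feedback is $1$, and number the busy slots $1,\ldots,n$. A user \emph{survives} if its codeword is $0$ in all other slots. Users that do not survive are isolated in $H'$. The \emph{silent set} $A_i\subseteq[n]$ of a surviving user consists of the busy slots in which its codeword is $0$. Two surviving users are adjacent exactly when their silent sets are disjoint.

We need two descriptions of these sets. First, condition on $\bx_1,\bx_2$. The inactive users are independent, and the expected number that survive with silent set $A$ is
\begin{align}
\nu z^{|A|},\qquad\text{where}\quad z=q/p,\quad \nu=(N-2)q^{T-n}p^n. \label{eq:intensity}
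\end{align}
With high probability $|n-(1-q^2)T|\le T^{2/3}$, and then
\begin{align}
\nu=2^{(R-D(p))T+o(T)},\qquad \nu\Lambda^n=2^{(R-C(p))T+o(T)}. \label{eq:nu}
\end{align}
The relation $\varphi^2=p\varphi+pq$ becomes $\Lambda^2=\Lambda+z$, and $\Lambda>1$.

Second, let $\mathcal D_n$ be the set of ordered pairs of disjoint subsets of $[n]$. For $0<\beta<1$, let $Q_\beta$ be the law on $\mathcal D_n$ under which each element independently lies in $A$, in $B$, or in neither, with probabilities $\frac{1-\beta}2,\frac{1-\beta}2,\beta$. Conditionally on $\by$ alone, the active users satisfy
\begin{align}
(A_1,A_2)\sim Q_{\beta_p},\qquad \beta_p=\frac{p^2}{1-q^2}=\frac p{2-p}. \label{eq:planted}
\end{align}

Our upper bounds use the \emph{first-silence rule of depth $m$}: a surviving user with $A_i\cap[m]\neq\emptyset$ joins group $\min A_i$. Users in such a group share a silent slot, so they are not adjacent. The remaining surviving users are called \emph{unassigned}.

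\section{Monochromatic pairs of disjoint sets}\label{sec:mono}

For integers $r\ge4$ and $0<\beta<1$, define
\begin{align}
c_r&=\max_{|w|\le1}\,(1-w^2)\big((1+w)^{r-2}+(1-w)^{r-2}\big),\nonumber\\
\kappa(\beta)&=\inf_{r\ge4}\ \frac r{r-1}\left(1+\frac{(c_r-2)(1-\beta)}{2\ln(1/\beta)}\right). \label{eq:kappa}
\end{align}
We have $c_r\ge2$ and $c_4=\max_w2(1-w^4)=2$. Therefore
\begin{align}
1\le\kappa(\beta)\le\frac43,\qquad \lim_{\beta\to0}\kappa(\beta)=1. \label{eq:kappa2}
\end{align}

For $u\in[-1,1]^n$, let $P_u$ be the law on $\mathcal D_n$ under which each element $i$ independently lies in $A$ with probability $(u_i)_+$, in $B$ with probability $(-u_i)_+$, and otherwise in neither. Each element is available to at most one of the two sets, so $A$ and $B$ are \emph{independent} under $P_u$. Replacing $u$ by $-u$ exchanges their laws. The following lemma transfers lower bounds from these laws to $Q_\beta$.

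\begin{lem}\label{lem:waist}
Let $n,d\ge1$ and $a>0$. Let $f:\mathcal D_n\to[0,\infty)$ satisfy $f(A,B)=f(B,A)$, and let $G:[-1,1]^n\to\R^d$ be continuous and odd. Suppose that $\E_{P_u}f\ge a$ whenever $G(u)=0$. Then, for every $0<\beta<1$,
\begin{align*}
\E_{Q_\beta}f\ge a\,\beta^{\kappa(\beta)d}.
\end{align*}
\end{lem}

The proof is in Appendix \ref{app:waist}. We deform the family $P_u$ continuously into a family whose center is $Q_\beta$, and follow a min-max value of $\ln\E f$. All $n$ coordinates move, but a Hessian computation shows that the value falls at a rate proportional to $d$ only.

\begin{thm}[Coloring inequality]\label{thm:mono}
Let $n\ge1$, $L\ge2$ and $0<\beta<1$.
\begin{enumerate}
\item[(a)] If $f_1,\ldots,f_L:2^{[n]}\to[0,1]$ sum to $1$, then
\begin{align*}
\E_{Q_\beta}\sum_{j=1}^Lf_j(A)f_j(B)\ge\frac1L\,\beta^{\kappa(\beta)(L-1)}.
\end{align*}
\item[(b)] If $c:2^{[n]}\to[L]$, and $s>0$ satisfies $4Le^{-2s^2/n}\le1$, then
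\begin{align*}
Q_\beta\Big(c(A)=c(B),\ \big||A|-|B|\big|\le s\Big)\ge\frac1{2L}\,\beta^{\kappa(\beta)L}.
\end{align*}
\end{enumerate}
\end{thm}

\begin{IEEEproof}
For (a), put $G_j(u)=\E_{P_u}[f_j(A)-f_j(B)]$ for $1\le j<L$. This map is continuous and odd. At a zero of $G$, the two expectations also agree for $j=L$. Independence then gives
\begin{align*}
\E_{P_u}\sum_jf_j(A)f_j(B)=\sum_j\big(\E_{P_u}f_j(A)\big)^2\ge1/L.
\end{align*}
Apply Lemma \ref{lem:waist} with $d=L-1$.

For (b), let $f_j$ be the indicator of color $j$, and add the coordinate $G_L(u)=\sum_iu_i=\E_{P_u}(|A|-|B|)$. At a zero of $G$, Hoeffding's inequality bounds the probability of $\big||A|-|B|\big|>s$ by $2e^{-2s^2/n}\le1/(2L)$. Apply Lemma \ref{lem:waist} to the indicator of the event in (b), with $d=L$ and $a=1/(2L)$.
\end{IEEEproof}

\emph{Remark 1:} For $n\ge L-1$, use the first-silence rule of depth $L-1$ and give all unassigned sets color $L$. Then $Q_\beta(c(A)=c(B))=\beta^{L-1}$. So $\kappa(\beta)$ cannot be replaced by any number below $1$.

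\section{Random coding with spare groups}\label{sec:main}

\subsection{Main result: the number of groups in a certified partition}

Define
\begin{align*}
\ell=\frac{R-C(p)}{\log\Lambda},\qquad \beta_*=\frac1{2\Lambda-1},\qquad \theta(p)=\frac{\log\Lambda}{\kappa(\beta_*)\log(2\Lambda-1)}.
\end{align*}
Since $\Lambda<2\Lambda-1<\Lambda^2$, and $\Lambda\to\infty$ as $p\to0$, \eqref{eq:kappa2} gives
\begin{align*}
\frac38\le\theta(p)\le1,\qquad\lim_{p\to0}\theta(p)=1.
\end{align*}

\begin{thm}[Number of groups]\label{thm:chi}
Consider two active users and a Bernoulli$(p)$ codebook of fixed rate $R$. For every $\epsilon>0$, the following hold with high probability.
\begin{enumerate}
\item[(a)] If $R<C(p)$, then $\chi(H')=2$.
\item[(b)] If $C(p)<R<D(p)$, then $\theta(p)\ell-\epsilon\le\chi(H')/T\le\ell+\epsilon$.
\item[(c)] If $R>D(p)$, then $\big|\frac1T\log\chi(H')-(R-D(p))\big|\le\epsilon$.
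\end{enumerate}
\end{thm}

Part (a) is \cite[Theorem 3 and the paragraph after it]{wu}, included for comparison. Parts (b) and (c) are proved in Appendix \ref{app:chi}. The proof of (b) has three steps.
\begin{enumerate}
\item Each level of the first-silence rule divides the growth rate of odd cycles among unassigned users by $\Lambda$. After about $\ell T$ levels no odd cycle remains, which gives the upper bound.
\item Conversely, a proper $L$-coloring of $H'$ is converted into an $L$-coloring of \emph{all} subsets of $[n]$. In this coloring, monochromatic pairs of nearly equal size have $Q_{\beta_*}$-probability at most $2^{-(R-C(p))T+o(T)}$.
\item Theorem \ref{thm:mono}(b) then forces $L\ge\theta(p)\ell T-o(T)$.
\end{enumerate}

\emph{Remark 2:} Cliques do not explain (b). By \eqref{eq:intensity}, the expected number of $k$-cliques of inactive users is at most $\nu^k(1+kz)^n$. For $R<D(p)$, this tends to $0$ once $k$ is a large enough constant. So the clique number stays bounded while the chromatic number is of order $\log N$.

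\subsection{The error floor}

If the partition need not be certified, a fixed number of groups gives a small error probability at every rate. The next theorem shows that at high rates this probability cannot vanish, and bounds its decay in $L$.

\begin{thm}[Error floor]\label{thm:floor}
Consider two active users and a Bernoulli$(p)$ codebook, and fix $L\ge2$. For every $R>0$,
\begin{align*}
\limsup_{T\to\infty}P_e^*(L)\le\beta_p^{\,L-1}.
\end{align*}
If $R>-\log\min(p,q)$, then
\begin{align*}
\liminf_{T\to\infty}P_e^*(L)\ge\frac1L\,\beta_p^{\,\kappa(\beta_p)(L-1)}\ge\frac1L\,\beta_p^{\,4(L-1)/3}.
\end{align*}
\end{thm}

The proof is in Appendix \ref{app:floor}. The upper bound comes from the first-silence rule, for which a user needs only its own codeword and the feedback. At the rates covered by the lower bound, knowledge of the whole codebook therefore improves the exponent in $L$ by a factor of at most $4/3$.

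\section{Comparison}\label{sec:comp}

In \cite{wu}, $C(p)$ is an achievable rate for two groups. Theorem \ref{thm:chi} shows that, for the Bernoulli$(p)$ ensemble, it is the exact threshold for certified partitioning with any number of groups $2\le L=o(\log N)$. For $p=1/2$, $\Lambda$ is the golden ratio, $C(p)=0.4793\ldots$ and $D(p)=1$. Between these rates, with high probability,
\begin{align*}
0.64\,\big(\log N-C(p)T\big)\le\chi(H')\le1.45\,\big(\log N-C(p)T\big).
\end{align*}
These converses concern the random ensemble only. They do not apply to designed codebooks, such as the brute force construction of \cite{wu}.

We next compare Theorem \ref{thm:mono} with the methods of \cite{kup,kk}. Put $\alpha=(1-\beta)/2$. Blow-ups and averaging over Schrijver subgraphs already lead to a bound exponential in $L$ when $\alpha$ is fixed, so the new content of Theorem \ref{thm:mono} lies in its exponent. That route loses a factor at least the number of edges in a Schrijver subgraph of $KG_{m,k}$, where $m\ge L$ and $k/m\approx\alpha$. This number is at least $\binom{m-k}{k}\ge\big(\frac{m-k}k\big)^k$. The resulting exponent per color is at least about $\alpha\log\frac{1-\alpha}\alpha$, which exceeds $\log(1/\beta)$ by an unbounded factor as $\alpha\to0$. The exponent in Theorem \ref{thm:mono} is within a factor $4/3$ of the optimum for every $\beta$. This is what makes the constants in Theorems \ref{thm:chi} and \ref{thm:floor} uniform in $p$.

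\section{Conclusion}\label{sec:concl}

For two active users and Bernoulli random coding, the number of groups in a certified partition passes through three phases: it is $2$ below $C(p)$, logarithmic in $N$ between $C(p)$ and $D(p)$, and polynomial in $N$ above $D(p)$. In the middle phase, the first-silence rule followed by a two-coloring is optimal within a factor $8/3$. We conjecture that it is asymptotically optimal, so that $\chi(H')/T\to\ell$, and that Lemma \ref{lem:waist} holds with $1$ in place of $\kappa(\beta)$. The bounds proved here approach these values only as $p\to0$ and $\beta\to0$, respectively.

\appendices

\section{Proof of Lemma \ref{lem:waist}}\label{app:waist}

By adding a positive constant to $f$ and letting it tend to $0$, we may assume $f>0$. Encode a pair $(A,B)$ as $\omega\in\{+,-,0\}^n$, with $+$ on $A$ and $-$ on $B$. Fix an integer $r\ge4$, and put
\begin{align*}
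g(t)=\frac r{r-1}\cdot\frac{c_r+4t}{(1+2t)^2}.
\end{align*}

\subsection{The deformation of product measures}

Choose a smooth $\eta:\R\to[0,1]$ with $\eta=0$ on $(-\infty,1]$, $\eta=1$ on $[2,\infty)$, and $\eta'>0$ on $(1,2)$. For $t\ge0$ and $w\in\R$, let $\pi^0_{t,w}$ be the law on $\{+,-,0\}$ proportional to the weights
\begin{align}
t(1+w)_+^r,\qquad t(1-w)_+^r,\qquad 1. \label{eq:weights}
\end{align}
Writing $\delta_+,\delta_-,\delta_0$ for the point masses, set
\begin{align*}
\pi_{t,w}=\big(1-\eta(w)-\eta(-w)\big)\pi^0_{t,w}+\eta(w)\delta_++\eta(-w)\delta_-.
\end{align*}
For a vector $w\in\R^n$, define
\begin{align*}
\Psi_t(w)=\ln\sum_\omega f(\omega)\prod_{i=1}^n\pi_{t,w_i}(\omega_i).
\end{align*}
This function is $C^2$ in $(t,w)$ and even in $w$. It is unchanged when each $w_i$ is truncated to $[-2,2]$. At $t=0$, the product law is $P_{u(w)}$, where $u(w)_i=\eta(w_i)-\eta(-w_i)$. At $w=0$, it is $Q_\beta$ with $\beta=1/(1+2t)$.

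\subsection{Critical points of low index}

\begin{lem}\label{lem:local}
Let $t>0$. If $\nabla\Psi_t(w)=0$ and the Hessian of $\Psi_t$ at $w$ has at most $d$ negative eigenvalues, then $\partial_t\Psi_t(w)\ge-d\,g(t)$.
\end{lem}

\begin{IEEEproof}
By the product rule, $\partial_t\Psi_t$ is a sum of one contribution from each coordinate. Coordinates with $|w_i|\ge2$ contribute nothing, since their laws do not depend on $t$. If $1\le w_i<2$, the derivatives of $\pi_{t,w_i}$ in $t$ and in $w_i$ are both multiples of $\delta_+-\delta_0$, and the second is nonzero. Hence $\partial_{w_i}\Psi_t=0$ forces this contribution to vanish too. The case $-2<w_i\le-1$ is symmetric.

It remains to treat $I=\{i:|w_i|<1\}$. Let $\pi$ be the product law, and let $\tilde\pi$ be the law proportional to $f\pi$. For $i\in I$, the logarithmic derivative in $w_i$ of the weight \eqref{eq:weights} is the random variable
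\begin{align*}
\sigma_i=\frac r{1+w_i},\quad-\frac r{1-w_i},\quad0\qquad\text{for}\quad\omega_i=+,\ -,\ 0.
\end{align*}
It satisfies $\partial_{w_i}\sigma_i=-\sigma_i^2/r$. Put
\begin{align*}
v_i=\operatorname{Var}_\pi\sigma_i>0,\qquad e_i=\E_\pi\sigma_i^2-\E_{\tilde\pi}\sigma_i^2.
\end{align*}
Criticality says that $\E_{\tilde\pi}\sigma_i=\E_\pi\sigma_i$, so $\operatorname{Var}_{\tilde\pi}\sigma_i=v_i-e_i$. Differentiating twice gives, for $i,j\in I$,
\begin{align}
\partial_{w_i}\partial_{w_j}\Psi_t=\operatorname{Cov}_{\tilde\pi}(\sigma_i,\sigma_j)-\mathbf 1_{\{i=j\}}\Big(v_i-\frac{e_i}r\Big). \label{eq:hess}
\end{align}
In particular, the diagonal entries are $-(1-1/r)e_i$.

Restrict this matrix to $I_+=\{i\in I:e_i>0\}$, and divide its $(i,j)$ entry by $\sqrt{v_iv_j}$. The resulting matrix has at most $d$ negative eigenvalues. Each is at least $-1$, by \eqref{eq:hess} and the positive semidefiniteness of covariance matrices. Its trace is thus at least $-d$, that is,
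\begin{align}
\sum_{i\in I_+}\frac{e_i}{v_i}\le\frac r{r-1}\,d. \label{eq:trace}
\end{align}

To relate $e_i$ to the derivative in $t$, use the identity
\begin{align*}
\Big(\sigma_i-\frac r{1+w_i}\Big)\Big(\sigma_i+\frac r{1-w_i}\Big)=-\frac{r^2}{1-w_i^2}\,\mathbf 1_{\{\omega_i=0\}}.
\end{align*}
Subtract its expectation under $\tilde\pi$ from that under $\pi$. The linear terms cancel, and we obtain
\begin{align}
-t\,\partial_t\Psi_t=\sum_{i\in I}\big(\tilde\pi(\omega_i=0)-\pi(\omega_i=0)\big)=\sum_{i\in I}\frac{1-w_i^2}{r^2}\,e_i. \label{eq:time}
\end{align}

Finally, the sum $Z_i$ of the weights \eqref{eq:weights} is at least $1+2t$ by convexity. Writing the variance as a sum over the three pairs of outcomes,
\begin{align*}
\frac{1-w_i^2}{r^2}\,v_i
&=\frac{t(1-w_i^2)\big((1+w_i)^{r-2}+(1-w_i)^{r-2}\big)+4t^2(1-w_i^2)^{r-1}}{Z_i^2}\\
&\le\frac{t(c_r+4t)}{(1+2t)^2}.
\end{align*}
Drop the terms with $e_i\le0$ from \eqref{eq:time}, and apply this bound and \eqref{eq:trace}. This gives $-t\,\partial_t\Psi_t\le t\,d\,g(t)$.
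\end{IEEEproof}

\subsection{Lowering an odd sphere}

Below, an \emph{odd map} is a continuous map $h$ on the unit sphere $S^d\subset\R^{d+1}$ with $h(-s)=-h(s)$.

\begin{lem}\label{lem:push}
Let $\Psi:\R^n\to\R$ be even and $C^2$, and let $\mathcal K\subset\R^n$ be compact. Suppose that at each point of $\mathcal K$, either $\nabla\Psi\ne0$ or the Hessian has more than $d$ negative eigenvalues. Then there is $\xi>0$ with the following property. For every odd $h:S^d\to\R^n$ and every $\epsilon>0$, there is an odd $h':S^d\to\R^n$ such that
\begin{align*}
\Psi\circ h'\le\Psi\circ h+\epsilon\ \text{ on }S^d,\qquad \Psi\circ h'\le\Psi\circ h-\xi\ \text{ on }h^{-1}(\mathcal K).
\end{align*}
\end{lem}

\begin{IEEEproof}
Assume $\mathcal K\neq\emptyset$. By compactness and evenness, there are $\gamma>0$ and balls $B(x_j,\rho_j)$, $1\le j\le J$, covering $\mathcal K$, such that for each $j$ one of the following holds throughout $B(\pm x_j,4\rho_j)$:
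\begin{enumerate}
\item[(i)] $|\nabla\Psi|\ge\gamma$;
\item[(ii)] the Hessian form is at most $-\gamma$ on the unit vectors of a fixed $(d+1)$-dimensional subspace $E_j$.
\end{enumerate}
Let $\zeta_j:\R^n\to[0,1]$ be even and continuous, equal to $1$ on $B(\pm x_j,2\rho_j)$ and to $0$ outside $B(\pm x_j,3\rho_j)$. Choose $0<\tau\le1$ such that $J\tau<\min_j\rho_j$, and such that the Hessian has norm at most $\gamma/\tau$ on all the balls $B(\pm x_j,4\rho_j)$. Put $\xi=\gamma\tau^2/4$ and $\epsilon'=\min(\epsilon,\xi)/J$.

For $j=1,\ldots,J$ in turn, replace the current map $h$ by $h+\tau\zeta_j(h)v$, where the unit vector $v=v(s)$ is chosen as follows.

In case (i), take $v=-\nabla\Psi(h)/|\nabla\Psi(h)|$ wherever $\zeta_j(h)>0$, and make no change elsewhere.

In case (ii), let $b(s)$ be the orthogonal projection of $-\nabla\Psi(h(s))$ onto $E_j\cong\R^{d+1}$. This odd map can be approximated uniformly within $\epsilon'$ by an odd map $\tilde b$ with no zero. Indeed, first approximate it by a smooth odd map $b_1$. The pairs $(s,M)\in S^d\times\R^{(d+1)\times(d+1)}$ with $b_1(s)+Ms=0$ form a manifold of dimension $(d+1)^2-1$. Its projection to the space of matrices has measure zero, so $\tilde b(s)=b_1(s)+Ms$ works for a suitable small $M$. Take $v=\tilde b/|\tilde b|$. Then
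\begin{align*}
\nabla\Psi(h)\cdot v=-|\tilde b|+(\tilde b-b)\cdot v\le\epsilon'.
\end{align*}

In both cases the new map is odd. By Taylor's theorem, step $j$ increases $\Psi\circ h$ pointwise by at most
\begin{align*}
\epsilon'-\tfrac12\gamma\tau^2\zeta_j(h)^2.
\end{align*}
The total increase is therefore at most $J\epsilon'\le\epsilon$. A point initially mapped into $\mathcal K$ starts in some $B(x_j,\rho_j)$, and is still in $B(x_j,2\rho_j)$ when step $j$ begins. Its total increase is at most $J\epsilon'-2\xi\le-\xi$.
\end{IEEEproof}

\subsection{Completing the proof}

Define
\begin{align*}
m(t)=\inf_h\ \max_{s\in S^d}\Psi_t(h(s)),
\end{align*}
where $h$ ranges over the odd maps $S^d\to\R^n$. By truncation, we may restrict to maps into $[-2,2]^n$. The zero map gives $m(t)\le\Psi_t(0)$. For every $h$, the Borsuk--Ulam theorem gives a zero of the odd map $G\circ u\circ h:S^d\to\R^d$, so $m(0)\ge\ln a$. Since $\partial_t\Psi_t$ is bounded on compact sets, $m$ is Lipschitz on bounded intervals.

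We claim that $m'(t)\ge-d\,g(t)$ at each $t>0$ where the derivative exists. Suppose instead that $m'(t)<-d\,g(t)-2\epsilon$ for some $\epsilon>0$, and put
\begin{align*}
\mathcal K=\{w\in[-2,2]^n:\ \partial_t\Psi_t(w)\le-d\,g(t)-\epsilon\}.
\end{align*}
By Lemma \ref{lem:local}, Lemma \ref{lem:push} applies to $\Psi_t$ and $\mathcal K$; let $\xi$ be the constant it gives. For every small $\delta>0$, there is an odd map $h$ into $[-2,2]^n$ with
\begin{align*}
\Psi_{t+\delta}\circ h<m(t)-\big(d\,g(t)+2\epsilon\big)\delta.
\end{align*}
Expanding in $\delta$, uniformly on the cube, we get
\begin{align*}
\Psi_t\circ h\le\begin{cases}m(t)-\epsilon\delta+O(\delta^2)&\text{outside }h^{-1}(\mathcal K),\\ m(t)+O(\delta)&\text{on }h^{-1}(\mathcal K).\end{cases}
\end{align*}
Apply Lemma \ref{lem:push} with tolerance $\epsilon\delta/2$. As $\xi$ does not depend on $\delta$, for small $\delta$ we obtain an odd map $h'$ with $\max\Psi_t\circ h'<m(t)$. This contradiction proves the claim.

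Now take $t$ with $1+2t=1/\beta$ and integrate:
\begin{align*}
\ln\E_{Q_\beta}f\ge m(t)\ge\ln a-d\int_0^tg
=\ln a-\frac{rd}{r-1}\left(\ln\frac1\beta+\frac{(c_r-2)(1-\beta)}2\right).
\end{align*}
Optimizing over $r$ proves Lemma \ref{lem:waist}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:chi}}\label{app:chi}

Throughout, we condition on codewords $\bx_1,\bx_2$ with $|n-(1-q^2)T|\le T^{2/3}$. All estimates are uniform in this choice, and implied constants may depend on $p$ and $R$.

\subsection{Part (c) and the upper bound in (b)}

Let $Y$ be the number of inactive users whose codeword equals $\by$. These users form a clique. Every other surviving inactive user is assigned by the first-silence rule of depth $n$. Hence $Y\le\chi(H')\le Y+n+2$. Since $Y$ is binomial with mean $\nu$, part (c) follows from \eqref{eq:nu} and Chebyshev's inequality.

In (b) we have $0<\ell<1-q^2$, so we may assume $\ell+\epsilon<1-q^2$. Apply the first-silence rule of depth $m=\lceil(\ell+\epsilon/2)T\rceil\le n$ to the inactive users. A cycle of unassigned users has silent sets in the last $n-m$ busy slots, with consecutive sets disjoint. The transfer matrix for one slot is
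\begin{align*}
M=\begin{pmatrix}1&z\\1&0\end{pmatrix},
\end{align*}
whose eigenvalues are $\Lambda$ and $1-\Lambda<0$. This is the Fibonacci count of \cite{wu}, with $m$ slots removed. By \eqref{eq:intensity}, the expected number of such cycles of odd length $k$ is at most
\begin{align*}
\nu^k\big(\operatorname{tr}M^k\big)^{n-m}=\nu^k\big(\Lambda^k+(1-\Lambda)^k\big)^{n-m}\le\big(\nu\Lambda^{n-m}\big)^k.
\end{align*}
By \eqref{eq:nu}, $\nu\Lambda^{n-m}\to0$, so the sum over odd $k\ge3$ tends to $0$. With high probability, two more colors therefore suffice for the unassigned inactive users. Giving the active users their own colors, we get $\chi(H')\le m+4$.

\subsection{Containers}

For the lower bound in (b), we use the following form of the Kleitman--Winston argument \cite{kw}.

\begin{lem}\label{lem:kw}
For every graph on a finite set $W$ and every integer $\Delta\ge1$, there is a family $\mathcal C(W,\Delta)$ of at most $(|W|+1)^{|W|/\Delta}$ subsets of $W$ such that each member induces a graph of maximum degree less than $\Delta$, and each independent set lies in some member. If $\Delta>|W|$, the family is $\{W\}$.
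\end{lem}

\begin{IEEEproof}
Order $W$. Given an independent set $I$, start with all of $W$. While the current induced graph has a vertex of degree at least $\Delta$, take the first such vertex $v$. If $v\notin I$, delete it. If $v\in I$, record it and delete its neighbors. The final set contains $I$ and has maximum degree less than $\Delta$. At most $|W|/\Delta$ vertices are recorded, and the set of recorded vertices determines the whole run.
\end{IEEEproof}

Assume $\epsilon<\theta(p)\ell$, and put $L=\lfloor(\theta(p)\ell-\epsilon)T\rfloor$. Then $2\le L\le n$ for large $T$. Let $\Gamma$ be the graph on $2^{[n]}$ that joins distinct disjoint sets. Let $\mathcal F\subseteq2^{[n]}$ be the family of silent sets of surviving inactive users. For $U\subseteq2^{[n]}$, write $z(U)=\sum_{A\in U}z^{|A|}$. By \eqref{eq:intensity} and independence,
\begin{align}
\Pr(\mathcal F\cap U=\emptyset)\le e^{-\nu z(U)}. \label{eq:miss}
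\end{align}

Sets of different sizes are sampled with very different probabilities, so we work in bands. Let $s=\lceil n^{2/3}\rceil$, and for integers $b$ put
\begin{align*}
V_b=\{A\subseteq[n]:bs\le|A|<(b+1)s\},\quad W_b=V_b\cup V_{b+1},\quad M_b=|W_{b-1}\cup W_b|.
\end{align*}
A set in $V_b$ belongs to exactly two windows, $W_{b-1}$ and $W_b$. Two sets whose sizes differ by at most $s$ share a window. We apply Lemma \ref{lem:kw} to the graphs $\Gamma[W_b]$.

From now on, $\Delta$ and $\Delta'$ range over $\{1,2,4,\ldots,2^{n+1}\}$. For $0\le b\le n/s$, let $\mathcal U_{b,\Delta}$ consist of all sets
\begin{align}
U_{b,\Delta}=V_b\setminus\bigcup_{j=1}^L\ \bigcap_{\Delta'\ge\Delta}\big(C_{j,b-1,\Delta'}\cap C_{j,b,\Delta'}\big), \label{eq:U}
\end{align}
where each $C_{j,b',\Delta'}$ is an arbitrary member of $\mathcal C(W_{b'},\Delta')$. This family does not depend on $\mathcal F$. If $\Delta>M_b$, it contains only the empty set. Since $\ln(2^n+1)\le n$ and $\sum_{\Delta'\ge\Delta}1/\Delta'\le2/\Delta$, Lemma \ref{lem:kw} gives
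\begin{align*}
\ln|\mathcal U_{b,\Delta}|\le4LnM_b/\Delta.
\end{align*}
Take a union bound in \eqref{eq:miss} over these families, for all $b$ and all $\Delta\le M_b$. With probability at least $1-(n+2)^2e^{-n}$, we have for all $b$ and $\Delta$
\begin{align}
U\in\mathcal U_{b,\Delta},\quad U\cap\mathcal F=\emptyset\quad\Longrightarrow\quad z(U)\le\frac{5LnM_b}{\nu\Delta}. \label{eq:good}
\end{align}

\subsection{From a coloring of $H'$ to a coloring of all subsets}

Suppose that \eqref{eq:good} holds and $\chi(H')\le L$. Choosing one user for each member of $\mathcal F$, we split $\mathcal F$ into independent sets $I_1,\ldots,I_L$ of $\Gamma$. Choose containers $C_{j,b,\Delta}\supseteq I_j\cap W_b$ for all $j,b,\Delta$. The resulting sets $U_{b,\Delta}$ in \eqref{eq:U} are disjoint from $\mathcal F$, so \eqref{eq:good} applies to them.

For each $A\in V_b$, let $\Delta(A)$ be the least $\Delta$ with $A\notin U_{b,\Delta}$. Define its color $c(A)$ to be an index $j$ such that
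\begin{align*}
A\in C_{j,b-1,\Delta'}\cap C_{j,b,\Delta'}\qquad\text{for all }\Delta'\ge\Delta(A).
\end{align*}
Call $(A,B)\in\mathcal D_n$ \emph{bad} if $c(A)=c(B)$ and $\big||A|-|B|\big|\le s$.

Charge each bad pair other than $(\emptyset,\emptyset)$ to a member with the larger value of $\Delta(\cdot)$. If it is charged to $A$, then both members lie in $C_{c(A),b',\Delta(A)}$, where $W_{b'}$ is a window they share. There are two possible windows and two orders of the pair. So at most $4(\Delta(A)-1)$ pairs are charged to $A$. Moreover, if $A\in V_b$ and $\Delta(A)>1$, then $A\in U_{b,\Delta(A)/2}$. Hence \eqref{eq:good} gives
\begin{align}
\sum_{A\in V_b}4\big(\Delta(A)-1\big)z^{|A|}\le\sum_\Delta8\Delta\,z(U_{b,\Delta})\le\frac{40(n+2)LnM_b}{\nu}. \label{eq:charge}
\end{align}

\subsection{Completing the proof}

Put $t=\Lambda-1$, so that $\beta_*=1/(1+2t)$ and $Q_{\beta_*}(A,B)=\beta_*^nt^{|A|+|B|}$. A bad pair charged to $A\in V_b$ satisfies
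\begin{align*}
t^{|A|+|B|}\le2^{O(s)}z^{|A|}(t^2/z)^{bs}.
\end{align*}
All sets counted by $M_b$ have size $bs+O(s)$, so
\begin{align*}
M_b(t^2/z)^{bs}\le2^{O(s)}\sum_{A\subseteq[n]}(t^2/z)^{|A|}=2^{O(s)}(1+t^2/z)^n.
\end{align*}
Combining these bounds with \eqref{eq:charge} and summing over $b$,
\begin{align*}
Q_{\beta_*}(\text{bad})\le\beta_*^n\Big(1+2^{o(n)}\nu^{-1}(1+t^2/z)^n\Big).
\end{align*}
The term $1$ accounts for $(\emptyset,\emptyset)$. It can be absorbed in the second term, because $R<D(p)$ implies $\nu\le1$ for large $T$. Since $z=\Lambda(\Lambda-1)$, we have $\beta_*(1+t^2/z)=1/\Lambda$. Thus, by \eqref{eq:nu},
\begin{align*}
Q_{\beta_*}(\text{bad})\le\frac{2^{o(n)}}{\nu\Lambda^n}=2^{-(R-C(p))T+o(T)}.
\end{align*}

On the other hand, $4Le^{-2s^2/n}\le1$ for large $T$. Theorem \ref{thm:mono}(b) bounds the same probability below by $\beta_*^{\kappa(\beta_*)L}/(2L)$. Therefore
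\begin{align*}
L\,\kappa(\beta_*)\log(2\Lambda-1)\ge(R-C(p))T-o(T),
\end{align*}
that is, $L\ge\theta(p)\ell T-o(T)$. This contradicts the choice of $L$ for large $T$. Hence $\chi(H')>L$ with high probability.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:floor}}\label{app:floor}

For the upper bound, use the first-silence rule of depth $\min(n,L-1)$, and put all other users in group $L$. The active users collide exactly when both are unassigned. By \eqref{eq:planted}, this has probability at most $\beta_p^{L-1}+\Pr(n<L-1)$, and the last term tends to $0$.

For the lower bound, let $\mu$ be the Bernoulli$(p)$ law on $\{0,1\}^T$, and let $\hat\mu$ be the empirical law of the $N$ codewords. The assumption on $R$ makes $N\min_\bx\mu(\bx)$ grow exponentially in $T$. Fix $0<\epsilon<1$. By the Chernoff bound and a union bound over the $2^T$ words, with high probability $\hat\mu\ge(1-\epsilon)\mu$ everywhere.

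Fix such a codebook and any $L$-group decoder. Let $f_j^\by(\bx)$ be the fraction of the users with codeword $\bx$ that the decoder puts in group $j$ on feedback $\by$. Draw two users independently and uniformly, and run the decoder on the Boolean sum of their codewords. They share a group with probability
\begin{align*}
\sum_{\bx,\bx'}\hat\mu(\bx)\hat\mu(\bx')\sum_jf_j^{\bx\vee\bx'}(\bx)f_j^{\bx\vee\bx'}(\bx')
\ge(1-\epsilon)^2\,\E\sum_jf_j^\by(\bx)f_j^\by(\bx'),
\end{align*}
where on the right $\bx,\bx'$ are independent with law $\mu$ and $\by=\bx\vee\bx'$.

Condition on $\by$. By \eqref{eq:planted} and Theorem \ref{thm:mono}(a), the conditional expectation is at least $\beta_p^{\kappa(\beta_p)(L-1)}/L$. This also holds for $\by=\mathbf0$, where it is at least $1/L$. The two users coincide with probability $1/N$, and otherwise form a uniformly random pair. The error probability of the decoder is thus at least
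\begin{align*}
\frac{(1-\epsilon)^2}L\,\beta_p^{\kappa(\beta_p)(L-1)}-\frac1N.
\end{align*}
Average over the codebook, let $T\to\infty$, and then let $\epsilon\to0$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{wu} S. Wu, S. Wei, Y. Wang, R. Vaidyanathan, and J. Yuan, ``Partition information and its transmission over Boolean multi-access channels,'' arXiv:1404.0425, 2014.

\bibitem{pippenger} N. Pippenger, ``Bounds on the performance of protocols for a multiple-access broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.

\bibitem{hajek} B. Hajek, ``Information of partitions with applications to random access communications,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.

\bibitem{wunoisy} S. Wu, S. Wei, Y. Wang, R. Vaidyanathan, and J. Yuan, ``Asymptotic error free partitioning over noisy Boolean multiaccess channels,'' arXiv:1505.06452, 2015.

\bibitem{kangyu} J. Kang and W. Yu, ``Minimum feedback for collision-free scheduling in massive random access,'' arXiv:2007.15497, 2020.

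\bibitem{zcy} R. Zhang, R. Combes, and S. Yang, ``Symmetry breaking over multiway channels,'' arXiv:2611.09466, 2026.

\bibitem{lovasz} L. Lov\'asz, ``Kneser's conjecture, chromatic number, and homotopy,'' \emph{J. Combin. Theory Ser. A}, vol. 25, 1978.

\bibitem{schrijver} A. Schrijver, ``Vertex-critical subgraphs of Kneser graphs,'' \emph{Nieuw Arch. Wisk.}, vol. 26, 1978.

\bibitem{kup} A. Kupavskii, ``Random Kneser graphs and hypergraphs,'' arXiv:1612.03868, 2016.

\bibitem{kk} S. Kiselev and A. Kupavskii, ``Sharp bounds for the chromatic number of random Kneser graphs,'' arXiv:1810.01161, 2018.

\bibitem{borsuk} \'A. Acitores Montero, M. Irlbeck, T. M\"uller, and M. Stehl\'ik, ``Thresholds for colouring the random Borsuk graph,'' arXiv:2603.05467, 2026.

\bibitem{gromov} M. Gromov, ``Isoperimetry of waists and concentration of maps,'' \emph{Geom. Funct. Anal.}, vol. 13, 2003.

\bibitem{bl} I. B\'ar\'any and L. Lov\'asz, ``Borsuk's theorem and the number of facets of centrally symmetric polytopes,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 40, 1982.

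\bibitem{ls} A. C. Lazer and S. Solimini, ``Nontrivial solutions of operator equations and Morse indices of critical points of min-max type,'' \emph{Nonlinear Anal.}, vol. 12, 1988.

\bibitem{cm} T. H. Colding and W. P. Minicozzi II, ``Estimates for the extinction time for the Ricci flow on certain 3-manifolds and a question of Perelman,'' \emph{J. Amer. Math. Soc.}, vol. 18, 2005.

\bibitem{kw} D. J. Kleitman and K. J. Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Math.}, vol. 41, 1982.

\bibitem{bs} E. Blais and C. Seth, ``Testing graph properties with the container method,'' in \emph{Proc. IEEE FOCS}, 2023, arXiv:2308.03289.

\end{thebibliography}

\end{document}
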